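\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\lin}{\mathrm{lin}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\DeclareMathOperator{\softmax}{softmax}

\title{A Short Proof of Neural Tangent Kernel\\ Linearization for Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A wide neural network trained by gradient flow can often be replaced by its linearization in the parameters. Plenk et al.\ (2026) established this for classification losses, uniformly over inputs and training time, when either the parameters are regularized towards their initial values or the targets have full support. We give a proof of their theorem that takes about a page, starting from the same standard facts about wide networks. Both cases follow from one estimate: the gradient flow of a convex function does not amplify errors. With regularization, we apply it to the training path itself. Without regularization, we first shift the path so that the linearized model reproduces the training outputs of the network exactly. The proof needs neither a positive definite loss Hessian nor the assumed upper bounds on the loss gradient. As a result, it also covers the uncentered logits of the standard softmax cross-entropy.
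\end{abstract}

\section{Introduction}

Much of the theory of wide neural networks rests on one approximation: during training, the network stays close to its first-order Taylor expansion in the parameters, whose dynamics are governed by the neural tangent kernel (NTK) \citep{jacot2018,lee2019}. For the squared loss, the approximation holds for all training times. For cross-entropy with one-hot targets it eventually fails, because the logits grow without bound \citep{yu2025}.

\citet[Theorem~3.1]{plenk2026} found two settings in which it holds for classification. In the first, the objective contains a penalty $\frac{\beta}{2}\norm{\theta-\theta_0}^2$ with $\beta>0$. In the second, $\beta=0$ and the loss satisfies a Polyak--\L{}ojasiewicz (PL) inequality, as it does under label smoothing. In each setting they prove exponential convergence, and then compare the two flows through an averaged Hessian of the loss. The comparison takes place in parameter-space for $\beta>0$. For $\beta=0$ it takes place in function-space, in the norm of the inverse kernel, and test points need a further step. The standard softmax loss has a singular Hessian and requires a third argument, based on oblique projections.

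We make a single comparison, in parameter-space and in the Euclidean norm. The objective of the linearized network is convex, so any path that nearly solves its gradient flow equation stays near the solution. It remains to choose the path. Our contributions are the following:
\begin{itemize}
\item We prove the theorem of \citet{plenk2026} without convergence rates, averaged Hessians or weighted norms. Training and test points are handled together.
\item We weaken its assumptions to convexity for $\beta>0$, and to convexity and the PL inequality for $\beta=0$.
\item We obtain the standard softmax loss as a special case, with no centering of the logits.
\end{itemize}

\section{Preliminaries}

We write $\norm{\cdot}$ for the Euclidean norm of a vector and the operator norm of a matrix. Balls are closed.

\subsection{Wide neural networks}
\label{sec:networks}

Let the input $x^0=x$ range over a compact set $M^d\subseteq\R^d$. A feedforward network in NTK parametrization, with widths $n_0=d$, $n_1=\dots=n_L=n$ and $n_{L+1}=K$, is given by
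\begin{equation}
h^l=\frac{W^l x^{l-1}}{\sqrt{n_{l-1}}}+b^l,\qquad x^l=\phi(h^l),\qquad f_\theta(x)=h^{L+1}.
\end{equation}
The activation $\phi$ is $C^2$ and not a polynomial, and $\phi,\phi'$ are Lipschitz. The vector $\theta\in\R^p$ collects the weights and biases. At initialization $\theta_0$ these are independent centered Gaussians, with fixed variances $\sigma_w^2,\sigma_b^2>0$ respectively. Let $J_\theta(x)\in\R^{K\times p}$ be the parameter-Jacobian. For training inputs $\bx=(\bx_1,\dots,\bx_N)$ in $M^d$, stacking gives $\bff_\theta:=f_\theta(\bx)\in\R^{NK}$ and $\bJ_\theta:=J_\theta(\bx)\in\R^{NK\times p}$.

We use two standard facts, neither of which involves the loss or the training dynamics. The first is essentially due to \citet{liu2020}. Since we need it uniformly in $x$, Appendix~\ref{app:network} includes a proof, which gives $c=1/2$.

\begin{lemma}
\label{lem:jacobian}
There is $c>0$ with the following property. For every $\delta>0$ there is $B_0$, and for every $R>0$ there is then $A$, such that for all large $n$, with probability at least $1-\delta$: for all $x\in M^d$ and $\theta\in B(\theta_0,R)$,
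\begin{equation}
\norm{\bff_{\theta_0}}\le B_0,\qquad
\norm{J_{\theta_0}(x)}\le B_0,\qquad
\norm{J_\theta(x)-J_{\theta_0}(x)}\le A\frac{(\log n)^c}{\sqrt n}.
\end{equation}
\end{lemma}

The second is needed only for $\beta=0$. The convergence is due to \citet{jacot2018} and \citet{yang2020}, and the positivity to \citet[Theorem~1]{carvalho2025}.

\begin{lemma}
\label{lem:ntk}
As $n\to\infty$, the matrix $\bJ_{\theta_0}\bJ_{\theta_0}^\top$ converges in probability to a deterministic matrix $\Theta$. If the training inputs are distinct, then $\Theta$ is positive definite.
\end{lemma}

Our proof applies to any model that is $C^2$ in $\theta$ and has these two properties. This includes the setting of \citet{plenk2026}: the facts they import from the literature (their Section~2.1 and Appendix~A) imply both lemmas, with the same exponent $c$, by the mean value inequality.

\subsection{The function-space loss}

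Let $\cC:\R^{NK}\to\R$ be a $C^2$ loss, bounded below if $\beta=0$. The main example is the cross-entropy with target probability vectors $\bp_1,\dots,\bp_N$,
\begin{equation}
\cC_{\mathrm{CE}}(\bz):=-\sum_{i=1}^N\sum_{k=1}^K\bp_{ik}\log\softmax(\bz_i)_k .
\end{equation}
Fix $\delta_0\in(0,1)$. By Lemma~\ref{lem:jacobian} we can fix $K_0$ such that, for all large $n$, the initial output $\bff_{\theta_0}$ lies in
\begin{equation}
\cS_0:=\{\bz\in\R^{NK}:\cC(\bz)\le K_0\}
\end{equation}
with probability at least $1-\delta_0/2$.

\subsection{Gradient flow and its linearization}

The linearized network is $f^\lin_\theta(x):=f_{\theta_0}(x)+J_{\theta_0}(x)(\theta-\theta_0)$. For $\beta\ge0$, the two training objectives are
\begin{equation}
\cL(\theta):=\cC(\bff_\theta)+\frac\beta2\norm{\theta-\theta_0}^2,\qquad
\cL^\lin(\theta):=\cC(\bff^\lin_\theta)+\frac\beta2\norm{\theta-\theta_0}^2 .
\end{equation}
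Their gradient flows both start at $\theta_0$ and solve
\begin{equation}
\dot\theta_t=-\nabla\cL(\theta_t),\qquad \dot\theta^\lin_t=-\nabla\cL^\lin(\theta^\lin_t).
\end{equation}
A learning rate $\eta_0>0$ only rescales time, so we have set it to one. The vector fields are $C^1$, so each flow is unique and can be continued as long as it stays bounded.

\section{Theoretical results for convex loss functions}

\subsection{Approximation by the linearized network}

\begin{theorem}
\label{thm:main}
Let $\beta\ge0$ and let $\cC$ be convex. If $\beta=0$, assume also that the training inputs are distinct and that, for some $\mu>0$,
\begin{equation}
\label{eq:PL}
\forall\bz\in\cS_0:\quad \norm{\nabla\cC(\bz)}^2\ge2\mu\,\bigl(\cC(\bz)-\inf\cC\bigr).
\end{equation}
Then there are $C_1,C_2>0$ such that for all large $n$, with probability at least $1-\delta_0$, both flows exist for all time and, for all $x\in M^d$ and $t\ge0$,
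\begin{equation}
\norm{\theta_t-\theta^\lin_t}\le C_1\frac{(\log n)^c}{\sqrt n},\qquad
\bigl\lVert f_{\theta_t}(x)-f^\lin_{\theta^\lin_t}(x)\bigr\rVert\le C_2\frac{(\log n)^c}{\sqrt n}.
\end{equation}
\end{theorem}

The proof is in Appendices~\ref{app:common}--\ref{app:zero}. The second bound is the conclusion of Theorem~3.1 of \citet{plenk2026}. That theorem makes three further assumptions, which we do not use: for $\beta>0$, a bounded gradient on $\cS_0$; for $\beta=0$, a positive definite Hessian and an upper bound matching \eqref{eq:PL}. Appendix~\ref{app:loss} checks that, under their assumptions, nothing is lost by our choice of $K_0$ or by taking the inputs distinct.

The loss $\cC_{\mathrm{CE}}$ is convex, so for $\beta>0$ the theorem covers arbitrary targets. When all $\bp_{ik}>0$ it also satisfies \eqref{eq:PL} (Appendix~\ref{app:loss}), so the theorem covers $\beta=0$ as well. In this case \citet[Appendix~E.3]{plenk2026} bound the centered logits and leave open a drift, linear in $t$, in the remaining direction. Theorem~\ref{thm:main} rules out such a drift.

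\subsection{Comparison with the linearized dynamics}

The proof rests on the following classical stability estimate for convex gradient flows \citep{brezis1973}.

\begin{lemma}
\label{lem:compare}
Let $\cC$ be convex and $\beta\ge0$. Let $(w_t)_{t\ge0}$ be a $C^1$ path with $w_0=\theta_0$, and define its defect $\xi_t:=\dot w_t+\nabla\cL^\lin(w_t)$. Then $\theta^\lin_t$ exists for all $t\ge0$, and
\begin{equation}
\norm{w_t-\theta^\lin_t}\le\int_0^te^{-\beta(t-s)}\norm{\xi_s}\,ds .
\end{equation}
\end{lemma}

Let $\varepsilon$ bound the variation of the Jacobian during training. For $\beta>0$ we take $w_t=\theta_t$. Its defect is $O(\varepsilon)$, which suffices because the weight in the integral decays.

For $\beta=0$ the defect has to be integrable in time. The path $\theta_t$ does not achieve this in general, since it converges to a minimizer of $\cL$ rather than of $\cL^\lin$. We take instead
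\begin{equation}
\label{eq:shift}
w_t:=\theta_t+\bJ_{\theta_0}^{+}\bigl(\bff_{\theta_t}-\bff^\lin_{\theta_t}\bigr),\qquad
\bJ_{\theta_0}^{+}:=\bJ_{\theta_0}^\top\bigl(\bJ_{\theta_0}\bJ_{\theta_0}^\top\bigr)^{-1}.
\end{equation}
Then $\bff^\lin_{w_t}=\bff_{\theta_t}$. The two models now evaluate $\nabla\cC$ at the same point, so the curvature of the loss never enters. The defect is $O(\varepsilon\norm{\dot\theta_t})$, and its integral is $O(\varepsilon)$ because the training path has bounded length.

\section{Related Work}

For the squared loss, bounds that are uniform in time were proved by \citet{lee2019}; see also \citet[Theorem~5.1]{bartlett2021}. \citet[Theorem~2.4]{chizat2019} treat smooth, strongly convex losses by viewing the outputs as a gradient flow in a time-dependent metric. Their bound on the distance between the two parameter paths loses a logarithmic factor. Regularization towards the initialization was studied by \citet{clerico2023} on finite time horizons, and by \citet{calvo2025} uniformly in time for the squared loss. The theorem for classification is due to \citet{plenk2026}, and theirs is the only earlier proof of it that we know.

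Most of our ingredients are borrowed. For $\beta>0$, our defect is, up to sign, the residual term of \citet{calvo2025} and \citet{plenk2026}, and we bound it as they do. The saving in that case comes from confining the path through the decrease of the objective, as in \citet{clerico2023}, and from using convexity directly. For $\beta=0$, the bound on the length of the path is the argument of \citet{lojasiewicz1984}, which \citet{oymak2019} used for overparameterized models.

The shift \eqref{eq:shift} is the familiar change of coordinates that makes a submersion linear. The new step, as far as we know, is to use it to compare the two training flows. It replaces the function-space analysis of \citet[Appendices~E.2 and~E.3]{plenk2026}. It also settles a point that they treat only briefly. They pass to test inputs by integrating an equation whose terms have been bounded uniformly in time, and on its own this gives an error that grows with $t$. Our bound on the parameters controls all inputs at once.

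\section{Conclusion}

Linearization for classification follows from the convexity of the linearized objective. With a regularizer, small errors are damped. Without one, a shift of the parameters makes them proportional to the speed of training, and they add up to a small total. This gives the theorem of \citet{plenk2026} and its softmax extension by one argument and under fewer assumptions.

\appendix

\section{Recap of the Jacobian estimates for wide neural networks}
\label{app:network}

This appendix is background: \citet{plenk2026} quote the corresponding estimates without proof. We follow the idea of \citet{liu2020} that the variation of the Jacobian is controlled by the largest entry of the backpropagated gradients.

\begin{proof}[Proof of Lemma~\ref{lem:jacobian}, with $c=1/2$]
We may treat one output at a time, so let $K=1$. Backpropagation reads
\[
\gamma^{L+1}=1,\qquad g^l=\frac{(W^{l+1})^\top\gamma^{l+1}}{\sqrt n},\qquad \gamma^l=\phi'(h^l)\odot g^l\qquad(l=L,\dots,1),
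\]
and the blocks of $J_\theta(x)$ are $\gamma^l$ and $\gamma^l(x^{l-1})^\top/\sqrt{n_{l-1}}$ for $1\le l\le L+1$.

\emph{At initialization.} With probability tending to one, all $\norm{W^l}$ and $\norm{b^l}$ are $O(\sqrt n)$ \citep[Theorem~4.4.5]{vershynin2018}. By induction over the layers, $\norm{x^{l-1}}=O(\sqrt{n_{l-1}})$ and $\norm{\gamma^l}=O(1)$ uniformly in $x$. This bounds $J_{\theta_0}(x)$.

Now condition on hidden layers that obey these norm bounds; the last layer is independent of them. Each $f_{\theta_0}(\bx_i)$ is then a centered Gaussian of variance $O(1)$, so $\norm{\bff_{\theta_0}}\le B_0$ with probability at least $1-\delta/2$ for a suitable $B_0$. Moreover, $g^l=(W^{L+1}D^l)^\top/\sqrt n$, where $D^l=\partial x^L/\partial x^l$ depends only on the hidden layers and has norm $O(1)$. So each entry of $g^l$ is a centered Gaussian of variance $O(1/n)$. Fix an $n^{-1/2}$-net $\Gamma\subseteq M^d$ with $O(n^{d/2})$ points. A union bound over $O(n^{1+d/2})$ entries gives, with probability tending to one,
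\begin{equation}
\label{eq:supnorm}
\norm{g^l}_\infty=O\Bigl(\sqrt{(\log n)/n}\Bigr)\quad\text{for all $l$ and all inputs in $\Gamma$.}
\end{equation}

\emph{Near initialization.} Let $\theta\in B(\theta_0,R)$ and $x\in M^d$, and pick $y\in\Gamma$ with $\norm{x-y}\le n^{-1/2}$. A subscript $0$ marks a value at $(\theta_0,y)$, and $\Delta$ denotes the value at $(\theta,x)$ minus that one. Constants may now depend on $R$. We have $\norm{\Delta W^l},\norm{\Delta b^l}\le R$, hence $\norm{W^l}=O(\sqrt n)$, and
\begin{align*}
\Delta h^l&=\frac{W^l\Delta x^{l-1}+\Delta W^l\,x_0^{l-1}}{\sqrt{n_{l-1}}}+\Delta b^l,\\
\Delta\gamma^l&=\phi'(h^l)\odot\frac{(W^{l+1})^\top\Delta\gamma^{l+1}+(\Delta W^{l+1})^\top\gamma_0^{l+1}}{\sqrt n}
+\bigl(\phi'(h^l)-\phi'(h^l_0)\bigr)\odot g^l_0 .
\end{align*}
Starting from $\norm{\Delta x^0}\le n^{-1/2}$, the first identity gives $\norm{\Delta h^l},\norm{\Delta x^l}=O(1)$ for $1\le l\le L$. The second then gives
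\[
\norm{\Delta\gamma^l}=O\bigl(\norm{\Delta\gamma^{l+1}}+n^{-1/2}+\norm{g_0^l}_\infty\bigr),\qquad\Delta\gamma^{L+1}=0 .
\]
By \eqref{eq:supnorm}, every $\norm{\Delta\gamma^l}$ is $O(\sqrt{(\log n)/n})$, and hence so is $\norm{J_\theta(x)-J_{\theta_0}(y)}$. Apply this to both $\theta$ and $\theta_0$, and use the triangle inequality.
\end{proof}

\section{Remarks on the function-space loss}
\label{app:loss}

Neither remark is used in the proof of Theorem~\ref{thm:main}.

\paragraph{The level $K_0$ and repeated inputs.}
For $\beta>0$ our assumptions involve neither. For $\beta=0$, suppose as \citet{plenk2026} do that $\nabla^2\cC\succ0$ and that \eqref{eq:PL} holds on some nonempty sublevel set. The gradient flow of $\cC$ itself, started in that set, has finite length by the computation \eqref{eq:length} with $\sigma=1$. Its limit is a critical point, hence the unique minimizer, and so every sublevel set of the convex function $\cC$ is compact. On each of them $\cC$ is therefore strongly convex, which implies \eqref{eq:PL} for every $K_0$, with $\mu$ depending on $K_0$. Compact sublevel sets and a positive definite Hessian are preserved when $\cC$ is composed with an injective linear map. Repeated training inputs can therefore be merged, which changes neither flow.

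\paragraph{Cross-entropy with full-support targets.}
We recall the calculation of \citet[Appendix~C.2]{plenk2026}. Let $\bz\in\cS_0$ and $\bq_i:=\softmax(\bz_i)$. Every term $-\bp_{ik}\log\bq_{ik}$ lies in $[0,K_0]$, so $\bq_{ik}\ge2\mu:=\exp(-K_0/\min_{j,m}\bp_{jm})$. Using $\log u\le u-1$ and $\nabla_{\bz_i}\cC_{\mathrm{CE}}(\bz)=\bq_i-\bp_i$,
\[
\cC_{\mathrm{CE}}(\bz)-\inf\cC_{\mathrm{CE}}
=\sum_{i,k}\bp_{ik}\log\frac{\bp_{ik}}{\bq_{ik}}
\le\sum_{i,k}\frac{(\bp_{ik}-\bq_{ik})^2}{\bq_{ik}}
\le\frac{\norm{\nabla\cC_{\mathrm{CE}}(\bz)}^2}{2\mu}.
\]

\section{Proofs common to both cases}
\label{app:common}

\subsection{The comparison estimate}

\begin{proof}[Proof of Lemma~\ref{lem:compare}]
Put $u_t:=w_t-\theta^\lin_t$. Since $\cL^\lin$ is a convex function plus $\frac\beta2\norm{\theta-\theta_0}^2$,
\[
\frac12\frac{d}{dt}\norm{u_t}^2
=\langle u_t,\xi_t\rangle-\bigl\langle u_t,\nabla\cL^\lin(w_t)-\nabla\cL^\lin(\theta^\lin_t)\bigr\rangle
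\le\norm{u_t}\norm{\xi_t}-\beta\norm{u_t}^2 .
\]
Thus $\frac{d}{dt}(e^{\beta t}\norm{u_t})\le e^{\beta t}\norm{\xi_t}$ wherever $u_t\neq0$. Integrating from the last zero of $u$ before $t$ gives the bound. In particular, $\theta^\lin_t$ cannot blow up in finite time.
\end{proof}

\subsection{Reduction to a bound on the parameters}

Apply Lemma~\ref{lem:jacobian} with $\delta=\delta_0/4$, and put $B:=\sqrt N B_0+1$. If $\beta=0$, also put $\sigma:=\frac13\lambda_{\min}(\Theta)^{1/2}>0$. Neither constant depends on the radius $R$, which we will choose in terms of them. Given $R$, let $\varepsilon:=\sqrt N A(\log n)^c/\sqrt n$, which tends to zero.

For all large $n$, the following holds with probability at least $1-\delta_0$. We have $\bff_{\theta_0}\in\cS_0$ and $\norm{\bff_{\theta_0}}\le B$. For all $\theta\in B(\theta_0,R)$, and for $x\in M^d$ as well as $x=\bx$,
\begin{equation}
\label{eq:good}
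\norm{J_\theta(x)}\le B,\qquad
\norm{J_\theta(x)-J_{\theta_0}(x)}\le\varepsilon,\qquad
\norm{f_\theta(x)-f^\lin_\theta(x)}\le\varepsilon R,
\end{equation}
where the third bound follows by integrating the second along a segment. If $\beta=0$, then by Lemma~\ref{lem:ntk} also
\begin{equation}
\label{eq:sigma}
\norm{\bJ_\theta^\top\bz}\ge(2\sigma-\varepsilon)\norm{\bz}\ge\sigma\norm{\bz}\qquad\text{for all }\bz\in\R^{NK}.
\end{equation}

The rest of the proof is deterministic. It suffices to find $R$ and $D$, independent of $n$ and $\theta_0$, such that $\theta_t$ stays in $B(\theta_0,R)$ and $\norm{\theta_t-\theta^\lin_t}\le D\varepsilon$ for all $t\ge0$. Indeed, \eqref{eq:good} then gives, for every $x\in M^d$,
\[
\bigl\lVert f_{\theta_t}(x)-f^\lin_{\theta^\lin_t}(x)\bigr\rVert
\le\norm{f_{\theta_t}(x)-f^\lin_{\theta_t}(x)}+\norm{J_{\theta_0}(x)(\theta_t-\theta^\lin_t)}
\le(R+BD)\,\varepsilon .
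\]
In both cases we write $\br_t:=\nabla\cC(\bff_{\theta_t})$.

\section{Proof for a positive regularizer}
\label{app:positive}

\begin{proof}[Proof of Theorem~\ref{thm:main} for $\beta>0$]
\emph{The path stays in the ball.} Let $G:=\max_{\norm{\bz}\le B}\norm{\nabla\cC(\bz)}$ and $R:=1+2GB/\beta$. While $\theta_t\in B(\theta_0,R)$, the inequality $\cL(\theta_t)\le\cL(\theta_0)$ and the convexity of $\cC$ give
\[
\frac\beta2\norm{\theta_t-\theta_0}^2
\le\cC(\bff_{\theta_0})-\cC(\bff_{\theta_t})
\le\langle\br_0,\bff_{\theta_0}-\bff_{\theta_t}\rangle
\le GB\norm{\theta_t-\theta_0}.
\]
So $\norm{\theta_t-\theta_0}\le R-1$. The path never reaches the boundary of the ball, and it exists for all time.

\emph{Closeness to the linearized flow.} Let $\Lambda$ bound $\norm{\nabla\cC}$ and $\norm{\nabla^2\cC}$ on $\{\bz:\norm{\bz}\le(1+R)B\}$, which contains $\bff_{\theta_t}$ and $\bff^\lin_{\theta_t}$. The path $w_t=\theta_t$ has defect
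\[
\xi_t=\nabla\cL^\lin(\theta_t)-\nabla\cL(\theta_t)
=(\bJ_{\theta_0}-\bJ_{\theta_t})^\top\br_t+\bJ_{\theta_0}^\top\bigl(\nabla\cC(\bff^\lin_{\theta_t})-\nabla\cC(\bff_{\theta_t})\bigr).
\]
By \eqref{eq:good}, $\norm{\xi_t}\le\Lambda(1+BR)\varepsilon$. Lemma~\ref{lem:compare} yields $\norm{\theta_t-\theta^\lin_t}\le\Lambda(1+BR)\varepsilon/\beta$.
\end{proof}

\section{Proof for a zero regularizer}
\label{app:zero}

\begin{proof}[Proof of Theorem~\ref{thm:main} for $\beta=0$]
\emph{The path stays in the ball.} Let $R:=1+\sigma^{-1}\sqrt{2(K_0-\inf\cC)/\mu}$ and $E_t:=\cC(\bff_{\theta_t})-\inf\cC$. We have $\dot\theta_t=-\bJ_{\theta_t}^\top\br_t$ and $\dot E_t=-\norm{\dot\theta_t}^2$, so $\bff_{\theta_t}$ remains in $\cS_0$. While $\theta_t\in B(\theta_0,R)$, \eqref{eq:sigma} and \eqref{eq:PL} give $\norm{\dot\theta_t}\ge\sigma\norm{\br_t}\ge\sigma\sqrt{2\mu E_t}$. Hence, as long as $E_t>0$,
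\begin{equation}
\label{eq:length}
\norm{\dot\theta_t}\le\frac{\norm{\dot\theta_t}^2}{\sigma\sqrt{2\mu E_t}}
=-\frac1\sigma\,\frac{d}{dt}\sqrt{2E_t/\mu}.
\end{equation}
If $E_t$ reaches zero, the flow is stationary from then on. Integrating gives $\int_0^t\norm{\dot\theta_s}\,ds\le R-1$. The path never reaches the boundary of the ball, so it exists for all time and its total length is less than $R$.

\emph{Closeness to the linearized flow.} Take $w_t=\theta_t+\bJ_{\theta_0}^{+}(\bff_{\theta_t}-\bff^\lin_{\theta_t})$ as in \eqref{eq:shift}, so that $w_0=\theta_0$. By \eqref{eq:sigma}, $\bJ_{\theta_0}^{+}$ is well defined and has norm at most $1/\sigma$. Since $\bJ_{\theta_0}\bJ_{\theta_0}^{+}=I$, we have $\bff^\lin_{w_t}=\bff_{\theta_t}$ and therefore $\nabla\cL^\lin(w_t)=\bJ_{\theta_0}^\top\br_t$. The defect is
\[
\xi_t=\dot w_t+\bJ_{\theta_0}^\top\br_t
=(\bJ_{\theta_0}-\bJ_{\theta_t})^\top\br_t+\bJ_{\theta_0}^{+}(\bJ_{\theta_t}-\bJ_{\theta_0})\,\dot\theta_t .
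\]
By \eqref{eq:good} and $\norm{\br_t}\le\norm{\dot\theta_t}/\sigma$, each of the two terms has norm at most $\varepsilon\norm{\dot\theta_t}/\sigma$. Lemma~\ref{lem:compare} yields
\[
\norm{\theta_t-\theta^\lin_t}
\le\norm{\theta_t-w_t}+\norm{w_t-\theta^\lin_t}
\le\frac{\varepsilon R}{\sigma}+\frac{2\varepsilon}{\sigma}\int_0^t\norm{\dot\theta_s}\,ds
\le\frac{3R}{\sigma}\,\varepsilon .\qedhere
\]
\end{proof}

\end{document}
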